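# Stochastic dominance up to the mean: Pareto distributions, single crossing, and diversification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a non-trivial weighted average of independent and identically distributed Pareto losses with finite mean is strictly more likely than one such loss to exceed any threshold above the lower endpoint and up to the mean. No larger threshold works for all weights. Beyond the mean, the ratio of the two exceedance probabilities strictly decreases, and the distribution functions cross exactly once. The first result also holds for a class of generalized gamma convolutions that includes the tempered positive stable distributions. For independent Pareto losses with arbitrary tail parameters, Value-at-Risk at a given level is superadditive for all weights if and only if no loss has a Value-at-Risk above its mean.

## 1. Introduction

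Pareto distributions are a standard model for catastrophic, operational and large insurance losses. We write $X\sim\mathrm{Pareto}(\alpha)$ if $\mathbb P(X>x)=x^{-\alpha}$ for $x\ge1$. The mean is $\alpha/(\alpha-1)$ if $\alpha>1$ and infinite if $\alpha\le1$.

Losses are often compared by first-order stochastic dominance: $X\le_{\rm st}Y$ means that $\mathbb P(X>x)\le\mathbb P(Y>x)$ for all $x$. Chen, Embrechts and Wang (2025a) proved that $X_1\le_{\rm st}\theta_1X_1+\dots+\theta_nX_n$ for iid $\mathrm{Pareto}(\alpha)$ losses with $\alpha\le1$ and non-negative weights summing to one. Diversification then raises the default probability at every capital level. They also proved that this relation is impossible under a finite mean, trivial cases aside.

A risk manager can hardly distinguish $\alpha=0.99$ from $\alpha=1.01$, and so needs to know how much of the diversification penalty is left when the mean is finite. Our main result, Theorem 1, answers this question. Together with the result above, it gives
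$$X_1\wedge\mathbb E[X_1]\ \le_{\rm st}\ \theta_1X_1+\dots+\theta_nX_n \tag{1}$$
for iid Pareto losses with *any* tail parameter, any $n$, and any non-negative weights summing to one. No larger cap than $\mathbb E[X_1]$ works for all weights. Thus the penalty always reaches the mean, and it covers all capital levels exactly when the mean is infinite.

Theorem 1 also describes what happens above the mean. For $\alpha>1$, the distribution function of every diversified portfolio crosses that of $X_1$ exactly once. Each portfolio therefore has a single confidence level below which Value-at-Risk (VaR) is strictly superadditive and above which it is strictly subadditive. The infimum of these levels over all portfolios is
$$p_\alpha=1-(1-1/\alpha)^\alpha .$$

The infinite-mean inequality has been extended to larger classes of distributions by Arab et al. (2025), Müller (2025) and Chen and Shneer (2026). It has been extended to majorization by Chen, Hu, Shneer and Zou (2026), to Lévy processes by Liu and Mao (2026), and to heterogeneous losses by Chen, Lin and Wang (2026). All these results need an infinite mean. Indeed, VaR is superadditive at all levels for integrable losses only if they are comonotonic (Imamura and Kato 2026).

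For finite-mean heavy tails, extreme value theory gives subadditivity of VaR as the level tends to one (Embrechts et al. 2009, Daníelsson et al. 2013), and Ibragimov (2009) treats symmetric stable laws at fixed levels. Ibragimov and Walden (2007) and Chen, Embrechts and Wang (2025b) show that a penalty survives a sufficiently high truncation, where the required height depends on the portfolio and the level. Crossing theorems for arbitrary weights are known for gamma distributions; see Remark 1. To our knowledge, both (1) and the single crossing are new for Pareto losses with finite mean.

Section 2 introduces a class of distributions containing the finite-mean Pareto family, and then states and proves the main result. Section 3 concludes, and the remaining proofs are in the appendix.

Throughout, $n\ge2$ in statements about portfolios, and $\Delta_n=\{\theta\in[0,1]^n:\sum_i\theta_i=1\}$. We call $\theta$ *non-trivial* if at least two of its entries are positive. We write $x\wedge y=\min\{x,y\}$ and $\mathrm{VaR}_p(X)=\inf\{x:\mathbb P(X\le x)\ge p\}$ for $p\in(0,1)$. Monotonicity is non-strict unless stated otherwise.

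## 2. Stochastic dominance up to the mean

### 2.1 A class of generalized gamma convolutions

**Definition 1.** A random variable $X$ belongs to the class $\mathcal G$ if, for some constant $z_X$,
$$\mathbb E\big[e^{-s(X-z_X)}\big]=e^{-\Phi(s)},\qquad \Phi(s)=\int_0^\infty(1-e^{-sv})\frac{k(v)}{v}\,dv,\qquad s\ge0,$$
where $k>0$ is completely monotone and integrable on $(0,\infty)$, and $a\mapsto\log k(e^a)$ is concave.

Here $z_X$ is the essential infimum of $X$, and $\mu:=\int_0^\infty k(v)\,dv=\mathbb E[X]-z_X$. Complete monotonicity means that $k(v)=\int e^{-tv}U(dt)$ for a measure $U$ on $(0,\infty)$, so that
$$\Phi'(s)=\int_0^\infty e^{-sv}k(v)\,dv=\int\frac{U(dt)}{s+t}. \tag{2}$$
Such distributions are generalized gamma convolutions, and $U$ is their Thorin measure (Bondesson 1992). The concavity in Definition 1 is automatically strict, because $\log k(e^a)$ is real-analytic and no power function is integrable on $(0,\infty)$.

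The choice $k(v)=cv^{-\beta}e^{-\lambda v}$, with $c,\lambda>0$ and $\beta\in[0,1)$, shows that $\mathcal G$ contains the gamma, inverse Gaussian and tempered positive stable distributions. Thorin (1977) proved that Pareto distributions are generalized gamma convolutions. Their function $k$ is not elementary, and the concavity condition requires work.

**Proposition 1.** *If $X\sim\mathrm{Pareto}(\alpha)$ with $\alpha>1$, then $X\in\mathcal G$.*

Exponential tilting replaces $k(v)$ by $e^{-\lambda v}k(v)$. Hence $\mathcal G$ also contains the power laws with exponential cutoff, whose density is proportional to $x^{-\alpha-1}e^{-\lambda x}$ on $[1,\infty)$, for $\alpha>1$ and $\lambda>0$.

### 2.2 The main result

**Theorem 1.** *Let $X,X_1,\dots,X_n$ be iid with $X\in\mathcal G$, let $\theta\in\Delta_n$ be non-trivial, and let $S_\theta=\sum_{i=1}^n\theta_iX_i$.*

*(i) We have*
$$\mathbb P(S_\theta>x)>\mathbb P(X>x)\qquad\text{for all }x\in(z_X,\mathbb E[X]]. \tag{3}$$
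*For each $x>\mathbb E[X]$, the opposite strict inequality holds for some weights in $\Delta_n$.*

*(ii) If $X\sim\mathrm{Pareto}(\alpha)$ with $\alpha>1$, then $\mathbb P(S_\theta>x)/\mathbb P(X>x)$ is strictly decreasing on $[\mathbb E[X],\infty)$, with limit $\sum_i\theta_i^\alpha<1$. Consequently, there is $c_\theta>\mathbb E[X]$ such that*
$$\mathbb P(S_\theta>x)>\mathbb P(X>x)\ \text{ for }1<x<c_\theta,\qquad \mathbb P(S_\theta>x)<\mathbb P(X>x)\ \text{ for }x>c_\theta .$$

Part (i) has a direct meaning under limited liability. An agent whose payments are capped at $c\le\mathbb E[X]$ faces $X\wedge c\le_{\rm st}S_\theta\wedge c$, and so prefers not to diversify under every increasing utility function. Both losses are bounded, so this conclusion involves no infinite expected utilities.

For Pareto losses with $\alpha>1$, part (ii) shows that
$$\mathrm{VaR}_p\Big(\sum_{i=1}^n\theta_iX_i\Big)\ \ge\ \sum_{i=1}^n\theta_i\mathrm{VaR}_p(X_i) \tag{4}$$
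holds if and only if $p\le1-c_\theta^{-\alpha}$. By part (i), $\inf_\theta c_\theta=\mathbb E[X]$ for each $n$. Thus (4) holds for all portfolios if and only if $p\le p_\alpha$.

| $\alpha$ | 1.01 | 1.05 | 1.1 | 1.5 | 2 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $p_\alpha$ | 0.9905 | 0.9591 | 0.9285 | 0.8075 | 0.75 | $1-1/e$ |

For instance, if $\alpha=1.01$, every diversified portfolio has a larger 99% VaR than a single loss. This is so however many losses it contains, although the law of large numbers applies.

The next result allows the losses to have different distributions.

**Proposition 2.** *Let $X_1,\dots,X_n$ be independent and $p\in(0,1)$.*

*(i) Suppose that each $X_i$ is distributed as $f_i(Y)$, where $Y\in\mathcal G$ and $f_i:\mathbb R\to\mathbb R$ is increasing and convex. If $\mathrm{VaR}_p(Y)\le\mathbb E[Y]$, then (4) holds for all $\theta\in\Delta_n$.*

*(ii) Suppose that $X_i\sim\mathrm{Pareto}(\alpha_i)$ with arbitrary $\alpha_i>0$. Then (4) holds for all $\theta\in\Delta_n$ if and only if $\mathrm{VaR}_p(X_i)\le\mathbb E[X_i]$ for every $i$.*

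The super-Pareto losses of Chen, Embrechts and Wang (2025a) are increasing convex transforms of $\mathrm{Pareto}(\alpha)$ for every $\alpha>1$, and $p_\alpha\to1$ as $\alpha\downarrow1$. Proposition 2 (i) therefore recovers their stochastic dominance for independent losses.

We can also describe the effect of enlarging an equally weighted pool.

**Proposition 3.** *Let $X_1,X_2,\dots$ be iid $\mathrm{Pareto}(\alpha)$ with $\alpha>1$, and let $\bar X_n=(X_1+\dots+X_n)/n$ for $n\ge1$.*

*(i) If $1<x\le\mathbb E[X_1]$, then $\mathbb P(\bar X_n>x)$ is strictly increasing in $n$, and equal weights maximize $\mathbb P(S_\theta>x)$ over $\Delta_n$.*

*(ii) If $x>\mathbb E[X_1]$, then $\mathbb P(\bar X_n>x)$ first increases and then decreases in $n$; the first phase may be empty.*

### 2.3 Proof of Theorem 1

Step (a) computes the marginal effect of each weight on the exceedance probability. Step (b) compares these effects and proves (i). For (ii), step (c) adds the losses in decreasing order of their weights and derives a recursion, and step (d) determines the sign of its increments.

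We subtract $z_X$ from all the losses. From now on $z_X=0$ and $\mathbb E[X]=\mu$, and in the Pareto case $\mathbb P(X>x)=(1+x)^{-\alpha}$.

**(a)** In this step the weights are non-negative and not all zero, and they need not sum to one. Since $k$ is decreasing, $S=\sum_i\theta_iX_i$ is self-decomposable. It is absolutely continuous with support $[0,\infty)$ (Sato 1999, Sections 24 and 27). Every self-decomposable distribution is unimodal (Yamazato 1978), so the density $g$ of $S$ is unimodal and positive on $(0,\infty)$. We set $g=0$ on $(-\infty,0]$.

By (2), $\Phi'$ is bounded and continuous in the sector $|\arg s|\le3\pi/4$ and tends to zero at infinity there. Hence $\Phi(s)=o(|s|)$ in this sector. Let $\Gamma=\{1+re^{\pm3\pi i/4}:r\ge0\}$, oriented upwards. If a continuous function $h$ on $(0,\infty)$ has a Laplace transform $\hat h$ that extends analytically to the sector with growth $e^{o(|s|)}$, then
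$$h(y)=\frac1{2\pi i}\int_\Gamma e^{sy}\,\hat h(s)\,ds,\qquad y>0. \tag{5}$$
To see this, apply Laplace inversion to the second primitive of $h$, move the path to $\Gamma$, and differentiate twice.

In particular,
$$\mathbb P(S\le y)=\frac1{2\pi i}\int_\Gamma\exp\Big(sy-\sum_i\Phi(\theta_is)\Big)\frac{ds}{s}.$$
The integrand decays exponentially. Thus $g$ is smooth on $(0,\infty)$, and we may differentiate under the integral in each $\theta_i$, one-sidedly at $\theta_i=0$. For $\vartheta\ge0$, put
$$\psi_y(\vartheta)=\int_0^\infty g(y-\vartheta v)\,k(v)\,dv .$$
As a function of $y$, this has Laplace transform $\hat g(s)\Phi'(\vartheta s)$. We obtain
$$\frac{\partial}{\partial\theta_i}\mathbb P(S>y)=\psi_y(\theta_i),\qquad y\,g(y)=\sum_{i=1}^n\theta_i\,\psi_y(\theta_i). \tag{6}$$

**(b)** The comparison rests on the following lemma.

**Lemma 1.** *Let $k$ be as in Definition 1, and let $g$ be a positive, continuous and unimodal density on $(0,\infty)$. Let $y>0$, $0<x\le\mu$ and $0<\vartheta<\vartheta'$. If $\psi_y(\vartheta')\ge xg(y)$, then $\psi_y(\vartheta)>xg(y)$.*

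*Proof.* Put $b(w)=g(y-w)-xg(y)/\mu$ for $w>0$. Then
$$\vartheta\big(\psi_y(\vartheta)-xg(y)\big)=\int_0^\infty b(w)\,k(w/\vartheta)\,dw .$$
The set $\{g\ge xg(y)/\mu\}$ is an interval containing $y$. Hence $b\ge0$ on $(0,w_0)$ and $b<0$ on $(w_0,\infty)$ for some $w_0\in[0,y]$, and the hypothesis forces $w_0>0$. By the strict concavity in Definition 1, $\rho(w)=k(w/\vartheta)/k(w/\vartheta')$ is strictly decreasing. Therefore
$$\int_0^\infty b(w)k(w/\vartheta)\,dw>\rho(w_0)\int_0^\infty b(w)k(w/\vartheta')\,dw\ge0.\qquad\square$$

Fix $x>0$ and define $G(\theta)=\mathbb P(\sum_i\theta_i(X_i-x)>0)$. With $y=x\sum_i\theta_i$, (6) gives
$$\partial_iG(\theta)=\psi_y(\theta_i)-xg(y),\qquad\sum_{i=1}^n\theta_i\,\partial_iG(\theta)=0. \tag{7}$$

Let $x\le\mu$. Discard the zero weights, and suppose that $\theta_1$ is strictly larger than all the others. If $\partial_1G\ge0$, then Lemma 1 gives $\partial_iG>0$ for all $i\ge2$, which contradicts (7). Hence $\partial_1G<0$.

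Now start from any non-trivial $\theta\in\Delta_n$ and increase one of its largest entries to infinity, keeping the others fixed. Along this path $G$ strictly decreases, and it converges to $\mathbb P(X>x)$. This proves (3).

If $x>\mu$, then at $\theta=(1,0,\dots,0)$ we have $\partial_2G=(\mu-x)g(x)<0$. The weights $(1,\varepsilon,0,\dots,0)/(1+\varepsilon)$ therefore reverse (3) for small $\varepsilon>0$. This proves (i).

**(c)** We turn to the Pareto case. The next lemma is proved in the appendix.

**Lemma 2.** *Let $\mathbb P(X>x)=(1+x)^{-\alpha}$ with $\alpha>1$, and let $\Phi(s)=-\log\mathbb E[e^{-sX}]$. Then*
$$\alpha e^{\Phi(s)}=\alpha+s\big(1+\Phi'(s)\big). \tag{8}$$
*The function $\Phi'$ extends to a bounded analytic function on $\mathbb C\setminus(-\infty,0]$, with $s\Phi'(s)\to1$ at infinity. It is continuous up to the negative half-line from above, where*
$$1+\Phi'(-t+i0)=\frac{B(t)}t-i\pi u(t),\qquad t>0.$$
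*The real functions $B$ and $u$ are smooth, and*
$$u>0,\qquad B(0+)=0,\qquad \frac{tu'(t)}{u(t)}=\alpha-1+t-2B(t),\qquad B'(t)>\frac12 .$$

We also use Cauchy's formula on a keyhole contour, in the following form. Let $M$ be bounded and analytic on $\mathbb C\setminus(-\infty,0]$, real on $(0,\infty)$, continuous up to the negative half-line from above, and equal to $M(\infty)+O(1/|s|)$ at infinity. Then
$$M(s)=M(\infty)-\frac1\pi\int_0^\infty\frac{\operatorname{Im}M(-t+i0)}{s+t}\,dt. \tag{9}$$
Taking $M=\Phi'$ shows that (2) holds with $U(dt)=u(t)\,dt$.

Order the weights so that $\theta_1\ge\dots\ge\theta_n>0$. Let $S_j=\sum_{i\le j}\theta_iX_i$ have density $g_j$, let $\Theta_j=\sum_{i\le j}\theta_i$, and define
$$H_j(y)=(\Theta_j+y)\,g_j(y)-\alpha\,\mathbb P(S_j>y).$$
Then $H_1=0$. We claim that
$$H_j(y)>H_{j-1}(y)\qquad\text{for }y\ge\mu\Theta_j,\quad 2\le j\le n. \tag{10}$$

Put $a_i(s)=\theta_i(1+\Phi'(\theta_is))$. Taking Laplace transforms and using (8),
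$$\hat H_j=\hat g_j\sum_{i\le j}a_i-\frac{\alpha(1-\hat g_j)}s,\qquad \hat g_{j-1}=\hat g_j\Big(1+\frac{sa_j}\alpha\Big).$$
It follows that
$$\alpha(\hat H_{j-1}-\hat H_j)=s\,\hat g_j\sum_{i<j}a_ia_j .$$
By (9) and Lemma 2,
$$a_i(s)a_j(s)=\theta_i\theta_j+\int_0^\infty\frac{m_i(t)}{s+t}\,dt,\qquad m_i(t)=\frac{\theta_jB(\theta_it)u(\theta_jt)+\theta_iB(\theta_jt)u(\theta_it)}t .$$
Write $g=g_j$. We invert by (5). Fubini's theorem applies because $m_i\ge0$ and $|s+t|$ is at least a constant multiple of $1+t$ on $\Gamma$. The result is
$$\alpha\big(H_{j-1}(y)-H_j(y)\big)=\theta_j\Theta_{j-1}\,g'(y)+\sum_{i<j}\int_0^\infty m_i(t)\chi(t)\,dt, \tag{11}$$
where
$$\chi(t)=g(y)-\int_0^\infty g(y-w)\,te^{-tw}\,dw .$$

**(d)** Fix $y\ge\mu\Theta_j$. Let $\delta_i=\psi_y(\theta_i)-\mu g(y)$ for $i\le j$, where $\psi_y$ is formed from $g=g_j$. Since $k(v)=\int_0^\infty e^{-tv}u(t)\,dt$ and $\mu=\int_0^\infty u(t)\,dt/t$,
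$$\int_0^\infty u(\theta_it)\chi(t)\frac{dt}t=-\delta_i. \tag{12}$$
By (6),
$$\sum_{i\le j}\theta_i\delta_i=(y-\mu\Theta_j)\,g(y)\ge0. \tag{13}$$
So some $\delta_i$ is non-negative. As $\theta_j$ is the smallest weight, Lemma 1 with $x=\mu$ gives $\delta_j\ge0$.

As in Lemma 1, $b(w)=g(y-w)-g(y)$ is non-negative on some interval $(0,w_0)$ and negative on $(w_0,\infty)$. Since $\delta_j\ge0$, it is positive somewhere. Unimodality then gives $g'(y)\le0$. Moreover,
$$\frac{e^{tw_0}\chi(t)}t=-\int_0^\infty b(w)\,e^{-t(w-w_0)}\,dw$$
is strictly decreasing in $t$. We have $\chi(0+)=g(y)>0$, and $\chi$ takes a negative value by (12) with $i=j$. Hence there is $t_0>0$ such that $\chi>0$ on $(0,t_0)$ and $\chi<0$ on $(t_0,\infty)$.

The function $B$ is positive and strictly increasing. Thus $B(\vartheta t)\chi(t)<B(\vartheta t_0)\chi(t)$ for all $\vartheta>0$ and $t\ne t_0$. Using (12),
$$
\begin{aligned}
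\sum_{i<j}\int_0^\infty m_i(t)\chi(t)\,dt
&<-\theta_j\delta_j\sum_{i<j}B(\theta_it_0)-B(\theta_jt_0)\sum_{i<j}\theta_i\delta_i\\
&\le-B(\theta_jt_0)\sum_{i\le j}\theta_i\delta_i\ \le\ 0 .
\end{aligned}
$$
The second inequality uses $\delta_j\ge0$ and $B(\theta_1t_0)\ge B(\theta_jt_0)$, and the third is (13). Together with (11), this proves (10).

For $y\ge\mu$, (10) gives $H_n(y)>H_1(y)=0$, and therefore
$$\frac{d}{dy}\Big[(1+y)^\alpha\,\mathbb P(S_\theta>y)\Big]=-(1+y)^{\alpha-1}H_n(y)<0 .$$
The expression in brackets is the ratio in (ii). It exceeds one on $(0,\mu]$ by (i) and Proposition 1. It tends to $\sum_i\theta_i^\alpha<1$, because the regularly varying tails of independent summands add asymptotically (Feller 1971, Section VIII.8). This proves (ii). $\square$

### 2.4 A few remarks

**Remark 1 (Gamma distributions).** Tail comparisons for weighted sums of gamma variables were studied by Bock et al. (1987), Diaconis and Perlman (1990), Székely and Bakirov (2003) and Yu (2017), and we claim no novelty for that case of Theorem 1 (i). The idea of differentiating in the weights and using unimodality comes from this literature, where $k$ is an exponential function. The sign argument in Lemma 1 is the classical variation-diminishing argument (Karlin 1968). The bound $B'>1/2$ in Lemma 2 makes these ideas available for Pareto losses, and it also drives step (d).

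**Remark 2 (Stable distributions).** Ibragimov (2005) showed that diversification stochastically increases positive stable losses. Exponential tempering makes all their moments finite. Theorem 1 (i) shows that, for any amount of tempering, the penalty persists for all portfolios exactly up to the new mean.

**Remark 3 (Negative dependence).** The infinite-mean inequality extends to negatively associated losses, but (1) does not. Let $\alpha>1$, $X_1=V^{-1/\alpha}$ and $X_2=(1-V)^{-1/\alpha}$, with $V$ uniform on $(0,1)$. Take $x$ strictly between the median $2^{1/\alpha}$ and the mean. For small $\varepsilon>0$,
$$\{(1-\varepsilon)X_1+\varepsilon X_2>x\}=\{V<v_1\}\cup\{V>v_2\},$$
where $1-v_2=O(\varepsilon^\alpha)$ and $v_1=x^{-\alpha}-c\varepsilon+o(\varepsilon)$. Here $c>0$, because $X_2<x$ when $X_1=x$. The probability of this event is eventually below $x^{-\alpha}$.

**Remark 4 (Open questions).** We do not know whether (3) holds for lognormal losses, or for Pareto losses conditioned on an upper bound. The latter are not infinitely divisible, so our method does not apply to them. We also do not know whether single crossing holds throughout $\mathcal G$, since step (c) uses the Pareto identity (8).

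## 3. Conclusion

For iid Pareto losses, diversification raises the default probability at every capital level above the lower endpoint and up to the mean, whether the mean is finite or not. When the mean is finite, no larger range works for all portfolios, and for each diversified portfolio the effect changes sign exactly once. For independent Pareto losses with different tail parameters, comparing each VaR with the corresponding mean decides whether VaR is superadditive for all weights. Remark 4 lists the questions left open.

## Appendix A. Proofs of the remaining results

### Proof of Lemma 2

*Analytic continuation.* Let $\varphi=e^{-\Phi}$, and let $\gamma$ be the density of a gamma variable $T$ with shape $\alpha+1$ and scale one. The density of $X$ is $f(x)=\alpha(1+x)^{-\alpha-1}=\alpha\mathbb E[e^{-xT}]$. Hence
$$\varphi(s)=\alpha\int_0^\infty\frac{\gamma(v)}{s+v}\,dv .$$
Rotating the path to $\arg v=\pi/4$ continues $\varphi$ analytically across the negative half-line from above. On the rotated path, $|s+v|\ge c(|s|+|v|)$ for $0\le\arg s\le\pi$, with a constant $c>0$. Since $\alpha>1$, dominated convergence gives, uniformly in $\arg s$,
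$$\varphi\to1,\quad\varphi'\to-\mu\quad(s\to0);\qquad \frac{s\varphi}\alpha=1-\frac{\alpha+1}s+O(|s|^{-2}),\quad s^2\varphi'\to-\alpha\quad(s\to\infty).$$
Also, $\operatorname{Im}\varphi<0$ in the upper half-plane, and $\operatorname{Im}\varphi(-t)=-\pi\alpha\gamma(t)<0$. Here and below, values at $-t$ are taken from above.

So $\varphi$ has no zeros, and we may put $z=\alpha/\varphi$. Then $z=s+\alpha+1+O(1/|s|)$ at infinity, $z'(\infty)=1$, and $z'(0)=\alpha\mu>1$. For $s>0$,
$$z'(s)=\frac{\mathbb E[(s+T)^{-2}]}{(\mathbb E[(s+T)^{-1}])^2}\ge1 .$$

Transforming $(1+x)f'=-(\alpha+1)f$ gives $s\varphi'=(s+\alpha)\varphi-\alpha$. This is (8), and it yields
$$sz'=z(z-s-\alpha),\qquad sz''=z'(2z-s-\alpha-1)-z. \tag{14}$$
Define $B$, $Q$ and $u$ by $z(-t)=\alpha-B(t)+iQ(t)$ and $Q(t)=\pi tu(t)$, so that $Q>0$. The imaginary part of the first equation in (14) reads
$$tQ'/Q=L,\qquad\text{where } L=\alpha+t-2B .$$
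All assertions now follow, except the bound on $B'(t)=\operatorname{Re}z'(-t)$.

*The bound on $B'$.* We examine a boundary minimum of $\operatorname{Re}z'$, in the manner of Jack's lemma (Jack 1971). Suppose that $B'\le1/2$ somewhere. By the limits at zero and infinity, $B'$ attains its minimum $m\le1/2$ at some $t>0$. By the minimum principle, $\operatorname{Re}z'\ge m$ on $\mathbb C\setminus(-\infty,0]$. Write $z'(-t)=m+i\ell$.

The function $F(\sigma)=z'(t\sigma^2)-m$ has non-negative real part on $\operatorname{Re}\sigma>0$ and is analytic near $\pm i$. It satisfies $F(\pm i)=\pm i\ell$ and $A:=F(1)\ge1/2$. The number $D:=F'(i)=2it\,z''(-t)$ is real, because $\operatorname{Re}F$ is minimal at $i$ along the imaginary axis.

By Pick's theorem, the matrix with entries $(F(\sigma_j)+\overline{F(\sigma_l)})/(\sigma_j+\overline{\sigma_l})$ is positive semidefinite for any points $\sigma_j$ in the right half-plane. Take the points $\varepsilon+i$, $\varepsilon-i$ and $1$, and let $\varepsilon\downarrow0$. Then
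$$K=\begin{pmatrix}D&\ell&w\\ \ell&D&\bar w\\ \bar w&w&A\end{pmatrix},\qquad w=\frac{A+i\ell}{1+i},$$
is positive semidefinite. For $c=(\frac{1+i}2,\frac{1-i}2,-1)$ we have $\sum_{j,l}c_j\bar c_lK_{jl}=D-A$. Together with the upper $2\times2$ block, this gives
$$D\ge\tfrac12,\qquad D\ge|\ell|. \tag{15}$$

Put $d=\alpha-t$, so that $z(-t)=(L+d)/2+iQ$. At $s=-t$, the first equation in (14) gives
$$4Q^2+d^2=4tm+L^2,\qquad \ell=-QL/t. \tag{16}$$
In the second equation, $sz''=iD/2$. Its imaginary and real parts, combined with (16), give
$$D=2Q(2m-1)+\frac{2QL(1-L)}t,\qquad L(L^2-d^2)=t\big(d+L+2m(1-3L)\big). \tag{17}$$

Since $m\le1/2$, we have $D\le2QL(1-L)/t$. The first inequality in (15) then forces $0<L<1$ and $Q\ge t$, and the second forces $L\le1/2$. Now (16) gives
$$4t^2+d^2\le4tm+\tfrac14 .$$
By the Cauchy–Schwarz inequality, the left side is at least $\frac45(t+d)^2=\frac45\alpha^2>\frac14$, so $m>0$. Also $4t^2\le2t+\frac14$, so $t<2/3$ and $d>1/3$.

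The quantity $L+2m(1-3L)$ is affine in $m$, with values $L$ at $m=0$ and $1-2L$ at $m=1/2$. It is therefore non-negative. By (17),
$$0<td\le L(L^2-d^2)\le\tfrac12\big(\tfrac14-d^2\big),$$
that is, $d(2t+d)\le1/4$. But $d(2t+d)=d(\alpha+t)>1/3$, a contradiction. $\square$

### Proof of Proposition 1

By Lemma 2 and (9), equation (2) holds with $k(v)=\int_0^\infty e^{-tv}u(t)\,dt$. This function is completely monotone and has integral $\Phi'(0)=\mu<\infty$. Since $(tu'/u)'=1-2B'<0$, the function $b\mapsto u(e^b)$ is log-concave. The integrand in
$$k(e^a)=\int_{\mathbb R}\exp\big(b-e^{a+b}\big)\,u(e^b)\,db$$
is thus jointly log-concave in $(a,b)$. Marginals of log-concave functions are log-concave (Prékopa 1973). $\square$

### Proof of Proposition 2

(i) We use the supporting-line argument of Chen, Lin and Wang (2026, Lemma 2). We may take $X_i=f_i(Y_i)$, with $Y_i$ iid copies of $Y$. Let $q=\mathrm{VaR}_p(Y)$, so that $\mathrm{VaR}_p(X_i)=f_i(q)$. Choose $c_i\ge0$ with $f_i(y)\ge f_i(q)+c_i(y-q)$ for all $y$. Then
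$$\sum_i\theta_iX_i\ge\sum_i\theta_if_i(q)+\sum_i\theta_ic_i(Y_i-q).$$
As $q\le\mathbb E[Y]$, the last sum has non-negative $\mathrm{VaR}_p$ by Theorem 1 (i).

(ii) For $\alpha>1$, a $\mathrm{Pareto}(\alpha)$ loss has $\mathrm{VaR}_p$ at most its mean exactly when $p\le p_\alpha$. Suppose that the stated condition holds. Take $\alpha=\max_i\alpha_i$ if this exceeds one, and otherwise take $\alpha>1$ so close to one that $p\le p_\alpha$. Then apply (i) with $Y\sim\mathrm{Pareto}(\alpha)$ and $f_i(y)=\max\{y,0\}^{\alpha/\alpha_i}$.

Conversely, let $q_i=\mathrm{VaR}_p(X_i)$ and suppose, say, that $q_2>\mathbb E[X_2]$. The survival function $\bar F_1$ of $X_1$ is Lipschitz. By dominated convergence,
$$\mathbb P(X_1+\varepsilon X_2>q_1+\varepsilon q_2)=\mathbb E\big[\bar F_1(q_1+\varepsilon(q_2-X_2))\big]$$
has derivative $\bar F_1'(q_1)(q_2-\mathbb E[X_2])<0$ at $\varepsilon=0$. For small $\varepsilon>0$ this probability is below $1-p$. The sum has a continuous distribution, so $\mathrm{VaR}_p(X_1+\varepsilon X_2)<q_1+\varepsilon q_2$. $\square$

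### Proof of Proposition 3

Shift the losses and the threshold as in Section 2.3. For real $\tau>0$, let $Z_\tau$ have Laplace transform $e^{-\tau\Phi}$, and put $h(\tau)=\mathbb P(Z_\tau>\tau x)$. Then $h(n)=\mathbb P(\bar X_n>x)$. With $\Psi(s)=xs-\Phi(s)$, formula (5) gives
$$h'(\tau)=-\frac1{2\pi i}\int_\Gamma e^{\tau\Psi(s)}\,\Psi(s)\,\frac{ds}s. \tag{18}$$

(i) Let $g$ be the density of $Z_\tau$ and $y=\tau x$, and form $\psi_y$ from $g$ and $k$. As in (6), $yg(y)=\tau\psi_y(1)$, so $\psi_y(1)=xg(y)$. Since $\Phi(s)/s=\int_0^1\Phi'(\vartheta s)\,d\vartheta$, (18) and Lemma 1 give
$$h'(\tau)=\int_0^1\big(\psi_y(\vartheta)-xg(y)\big)\,d\vartheta>0 .$$
The function $G$ in (7) is invariant under scaling of $\theta$. At a maximizer over $\Delta_n$, therefore, $\partial_iG=0$ whenever $\theta_i>0$. By Lemma 1, all positive weights are then equal. Since $h$ is strictly increasing, there are $n$ of them.

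(ii) We move $\Gamma$ to a curve on which $\Psi$ is real, a device used by Kwaśnicki (2019) for Lévy processes with completely monotone jumps. Let $\eta(t)=\int_0^tu$, which increases to one. For $s=re^{i\omega}$ with $0\le\omega<\pi$, (2) gives
$$\operatorname{Im}\Psi(s)=\big(x-R(r,\omega)\big)\operatorname{Im}s,\qquad R=\int_0^\infty\eta(t)J\,dt,\qquad J=\frac1{r^2+2rt\cos\omega+t^2}.$$
For fixed $r$, $R$ increases in $\omega$ from $\Phi'(r)<\mu<x$ to infinity, with $\partial_\omega R>0$ on $(0,\pi)$. So $R=x$ defines a smooth function $\omega(r)\in(0,\pi)$, and $\omega(r)\to\pi$ as $r\to\infty$.

The real function $\lambda(r)=-\Psi(re^{i\omega(r)})$ has limits $0$ and $\infty$ at the two ends. Its derivative never vanishes, because $\operatorname{Im}\Psi'>0$ in the upper half-plane. Hence $\lambda$ is strictly increasing. The integrand in (18) is bounded near zero and exponentially small on large arcs between $\Gamma$ and this curve. Deforming $\Gamma$ to the curve and its mirror image gives
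$$h'(\tau)=\frac1\pi\int_0^\infty\lambda(r)\,e^{-\tau\lambda(r)}\,\omega'(r)\,dr. \tag{19}$$

We next find the sign pattern of $\omega'$. Since $tu'/u$ is strictly decreasing, $u(tv)/u(t)$ is strictly increasing in $t$ for $0<v<1$. Hence
$$E(t)=\frac{tu(t)}{\eta(t)}=\Big(\int_0^1\frac{u(tv)}{u(t)}\,dv\Big)^{-1}$$
is strictly decreasing. From $(r\partial_r+t\partial_t)J=-2J$ and integration by parts,
$$r\partial_rR=\int_0^\infty(E(t)-1)\,\eta(t)J\,dt .$$

Suppose that $\omega'(r)=0$. Then $\partial_rR=\int_0^\infty\eta\,\partial_rJ\,dt=0$ at this point. So $\partial_rJ=-2(r+t\cos\omega)J^2$ changes sign at some $t_1$, necessarily from negative to positive. Differentiating the last display gives
$$r\,\partial_r^2R=\int_0^\infty\big(E(t)-E(t_1)\big)\,\eta(t)\,\partial_rJ\,dt<0 .$$
Thus $\omega''=-\partial_r^2R/\partial_\omega R>0$ at every zero of $\omega'$, and there is at most one such zero.

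If there were none, then $\omega'>0$, since $\omega\to\pi$. By (19), $h$ would be increasing, contrary to the law of large numbers. So $\omega'$ changes sign exactly once, from negative to positive, at some $r_0$. By (19), $e^{\tau\lambda(r_0)}h'(\tau)$ is strictly decreasing in $\tau$. Hence $h'$ changes sign at most once, from positive to negative. Since $h(n)\to0$, this proves (ii). $\square$
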